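\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]
 {\renewcommand{\theinnerassumption}{#1}\begin{innerassumption}}
 {\end{innerassumption}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Convergence Rate\\ in Unlinked Monotone Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unlinked monotone regression, a non-decreasing function $m_0$ is estimated from a sample of covariates $X$ and an unpaired sample of responses $Y\stackrel{d}{=}m_0(X)+\epsilon$, where the law of $\epsilon$ is known. The main theorem of Balabdaoui, Doss and Durot (2021) concerns their minimum contrast estimator under ordinary smooth noise of order $\beta$. It gives the $L_1$-rate $n^{-1/(4\beta+2)}$ on every interval where the estimator is stochastically bounded, and it shows that this boundedness holds away from the ends of the design. We prove the theorem in about a page, without entropy bounds or generalized inverses. Both claims are read off from one deterministic inequality for a truncated loss. The proof gives the faster rate $n^{-1/(2\beta+2)}$ and does not require the covariate distribution to be continuous. The same inequality covers supersmooth noise and different sample sizes.
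\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Two related variables are often recorded in different surveys, or released without the identifiers that would connect them. The statistician then has a sample of each variable but no pairs. In the \emph{unlinked} regression model, the data are independent and identically distributed (i.i.d.) copies $X_1,\dots,X_n$ of $X$ and i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y$, where
\begin{equation}\label{eq:model}
Y\stackrel{d}{=}m_0(X)+\epsilon
\end{equation}
and the noise $\epsilon$ is independent of $X$. If the law of $\epsilon$ is known, one can try to recover the law of $m_0(X)$ by deconvolution. If $m_0$ is also non-decreasing, that law and the law of $X$ determine $m_0$ almost everywhere on the design.

\citet{CS16} built an estimator on this observation. \citet{RW19} treated the shuffled version of the problem with a fixed design, by minimizing a Wasserstein distance, and \citet{MM21} considered that setting with discrete errors. \citet{BDD21}, henceforth BDD, adapted a method of \citet{Ed88}. Their \emph{minimum contrast estimator} minimizes the $L_2$-distance between the empirical and the fitted distribution functions of the responses. Their main result (BDD, Theorem~1) is that its $L_1$-error is $O_P(n^{-1/(4\beta+2)})$ on suitable intervals when the noise is ordinary smooth of order $\beta$.

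Later work has dealt with other estimators or other models. \citet{SS22} use nonparametric maximum likelihood in several dimensions. \citet{DM24} obtain minimax rates for supersmooth noise whose scale may tend to zero, and \citet{BDD25} study deconvolution in the unlinked linear model. We know of no proof of the theorem of BDD other than the original one.

That proof has five stages. A Fourier argument first compares, in $L_2$, the empirical distribution functions of the fitted and the true values. The bracketing entropy of monotone functions and a maximal inequality then transfer the bound to population distribution functions. These are identified, through a lemma on generalized inverses, with the design distribution function composed with the inverses of the estimator and of $m_0$. A second lemma on inverses converts the result into an $L_1$-bound by integrating over a random range. Finally, a separate argument shows that this range is stochastically bounded.

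In this paper we bound the truncated loss $\int\min(|m-m_0|,1)\,dF_0$, where $F_0$ is the distribution function of $X$. This loss depends only on the level sets $\{m\le w\}$ for $w$ in a fixed compact interval, however large $m$ may be, and yet it controls both the $L_1$-error and the size of the estimator. At each level, the sets $\{m\le w\}$ and $\{m_0\le w\}$ differ by a single interval. This remark replaces the second, third and fourth stages above, and the fifth becomes an immediate consequence of the rate. For the first stage, we smooth before applying Plancherel's identity, which also improves the rate.

The ingredients have earlier sources. From BDD we keep the variance bound for the contrast at $m_0$, the use of Plancherel's identity, and the observation that a monotone estimator which is too large at one point is too large to the right of it. Integration over levels is the classical computation behind the formula for the Wasserstein distance on the line \citep{BL19}. It also underlies the conversion lemma of BDD, and the link between uncoupled monotone regression and Wasserstein distances is due to \citet{RW19}. Smoothing before inversion is standard in Wasserstein deconvolution; see \citet{CCDM11}, from whom we take our kernel, \citet{Ng13}, \citet{DFM15}, \citet{GV16} and \citet{RS23}. Our contribution is to combine these ideas through the truncated loss, which gives the shorter proof and the faster rates for this estimator.

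Section~\ref{sec:estim} defines the estimator. Section~\ref{sec:rate} states the theorem, the three steps of its proof and two extensions. Section~\ref{sec:concl} lists open questions, and the Appendix contains the proofs. No result of BDD is used in them.

\section{The Minimum Contrast Estimator}\label{sec:estim}

\subsection{Setup and Notation}

Let $\mathcal M$ be the class of bounded, non-decreasing, right-continuous functions on $[0,1]$. We label the assumptions as BDD do.

\begin{assumption}{A0}\label{A0}
The $X_i$ are i.i.d.\ with values in $[0,1]$ and distribution function $F_0$. The $Y_i$ are i.i.d.\ with distribution function $H_0$. Model \eqref{eq:model} holds with $m_0\in\mathcal M$ and with a noise $\epsilon$ that is independent of $X$, has mean zero and has known distribution function $\Phi_\epsilon$.
\end{assumption}

\begin{assumption}{A1}\label{A1}
The constant $K_0:=\sup_{x\in[0,1]}|m_0(x)|$ is finite.
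\end{assumption}

These two assumptions are in force throughout, and they imply $E|Y|\le K_0+E|\epsilon|<\infty$. The two samples may depend on each other in any way. BDD also assume that $\Phi_\epsilon$ is continuous (their A2), which follows from Assumption~\ref{A4} below, and that $F_0$ is continuous (their A3), which our theorems do not need.

We write $\|\cdot\|_p$ for the norm of $L_p(\RR)$, $\star$ for convolution, and $\phi_g(t)=\int e^{itu}g(u)\,du$ for the Fourier transform of an integrable $g$. Plancherel's identity states that $2\pi\|g\|_2^2=\|\phi_g\|_2^2$ for $g\in L_1(\RR)\cap L_2(\RR)$.

Let $\FF_n$ and $\HH_n$ be the empirical distribution functions of the $X_i$ and of the $Y_i$, and let $D_n=\sup_x|\FF_n(x)-F_0(x)|$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, with the constant of \citet{Ma90}, states that $P(D_n>u)\le2e^{-2nu^2}$ for all $u>0$ and every $F_0$. Integrating over $u$ gives
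\begin{equation}\label{eq:dkw}
E D_n\le\sqrt{\pi/(2n)}.
\end{equation}

\subsection{Definition of the Estimator}

For $m\in\mathcal M$, the fitted distribution function and the contrast are
\[
\HH_n^m(y)=\frac1n\sum_{i=1}^n\Phi_\epsilon\bigl(y-m(X_i)\bigr)
\qquad\text{and}\qquad
\MM_n(m)=\|\HH_n-\HH_n^m\|_2^2 .
\]
A minimum contrast estimator $\wh m_n$ is any minimizer of $\MM_n$ over $\mathcal M$. BDD show separately that minimizers exist, and they work with piecewise constant ones. Our results hold for every minimizer, since we use only that
\begin{equation}\label{eq:basic}
\wh m_n\in\mathcal M\qquad\text{and}\qquad \MM_n(\wh m_n)\le\MM_n(m_0).
\end{equation}
If the minimizer is not chosen measurably, probabilities and expectations are to be read as outer ones.

\section{Convergence Rates of the Estimator}\label{sec:rate}

When the noise has a density $f_\epsilon$, its smoothness enters our bounds only through
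\[
\lambda(T)=\min_{|t|\le T}|\phi_{f_\epsilon}(t)|,\qquad T>0.
\]

\subsection{The Rate Under Ordinary Smooth Noise}\label{sec:ordinary}

\begin{assumption}{A4}\label{A4}
The noise has a density $f_\epsilon$, and there are $\beta,d_0,d_1>0$ such that $d_0|t|^{-\beta}\le|\phi_{f_\epsilon}(t)|\le d_1|t|^{-\beta}$ for all large $|t|$.
\end{assumption}

\begin{assumption}{A5}\label{A5}
For all large $T$, we have $|\phi_{f_\epsilon}(t)|\ge|\phi_{f_\epsilon}(T)|>0$ whenever $|t|\le T$.
\end{assumption}

The next theorem contains Theorem~1 of BDD.

\begin{theo}\label{theo:main}
Let Assumptions \ref{A0}, \ref{A1}, \ref{A4} and \ref{A5} hold.
\begin{enumerate}
\item If a fixed interval $[a,b]\subset[0,1]$ satisfies
\begin{equation}\label{eq:tight}
\wh m_n(a)=O_P(1)\quad\text{and}\quad\wh m_n(b)=O_P(1),
\end{equation}
then
\[
\int_{[a,b]}|\wh m_n-m_0|\,dF_0=O_P\bigl(n^{-1/(2\beta+2)}\bigr).
\]
In particular, this integral is $O_P(n^{-1/(2(2\beta+1))})$.
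\item Condition \eqref{eq:tight} holds whenever $0<F_0(a)\le F_0(b)<1$.
\end{enumerate}
\end{theo}

We now state the three steps of the proof, which are verified in Appendix~\ref{app:props}. Put $R=K_0+1$. For $m\in\mathcal M$ and $w\in\RR$, define
\[
\ell(m)=\int\min(|m-m_0|,1)\,dF_0,
\qquad
g_m(w)=\frac1n\sum_{i=1}^n\bigl(\one_{\{m(X_i)\le w\}}-\one_{\{m_0(X_i)\le w\}}\bigr).
\]
The first two steps hold for every realization of the data. The first uses monotonicity to bound the loss in terms of $g_m$.

\begin{prop}\label{prop:levels}
For all $m\in\mathcal M$,
\[
\ell(m)\le\int_{-R}^R|g_m(w)|\,dw+4RD_n .
\]
\end{prop}

The second bounds $g_m$ in terms of the contrast.

\begin{prop}\label{prop:smooth}
Suppose that $\epsilon$ has a density. There is an absolute constant $\kappa$ such that, for all $m\in\mathcal M$ and all $T>0$ with $\lambda(T)>0$,
\[
\int_{-R}^R|g_m(w)|\,dw\le\frac{2\kappa}{T}
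+\frac{\sqrt{2R}}{\lambda(T)}\Bigl(\sqrt{\MM_n(m)}+\sqrt{\MM_n(m_0)}\Bigr).
\]
\end{prop}

The third says that the contrast is small at the truth.

\begin{prop}\label{prop:var}
We have $E\,\MM_n(m_0)\le4E|Y|/n$.
\end{prop}

Take $m=\wh m_n$ in the first two propositions and use \eqref{eq:basic}. Taking expectations with the help of \eqref{eq:dkw}, Proposition~\ref{prop:var} and Jensen's inequality, we obtain
\begin{equation}\label{eq:master}
E\,\ell(\wh m_n)\le\frac{6R}{\sqrt n}+\frac{2\kappa}{T}+\frac{6}{\lambda(T)}\sqrt{\frac{R\,E|Y|}{n}}
\end{equation}
for all $n$ and all $T$ with $\lambda(T)>0$. Both claims of Theorem~\ref{theo:main} follow from the choice $T=n^{1/(2\beta+2)}$; see Appendix~\ref{app:theos}.

We end the subsection with three comments.

\begin{itemize}
\item The gain in the exponent comes from the order of two operations. Removing the frequencies above $T$ from $g_m$ costs $T^{-1/2}$ in $L_2$, but only $T^{-1}$ in $L_1$. BDD pass from $L_1$ to $L_2$ before removing them, whereas we do so afterwards. For Laplace noise ($\beta=2$), the rate improves from $n^{-1/10}$ to $n^{-1/6}$.

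\item For the theorem as BDD state it, even the DKW inequality is unnecessary. A union bound can replace it at the cost of a logarithm, which the better exponent absorbs; see Appendix~\ref{app:union}.

\item Exact minimization is not needed. Propositions~\ref{prop:levels} and~\ref{prop:smooth} hold for all $m$, so Theorem~\ref{theo:main} applies to any $\widetilde m_n\in\mathcal M$ with $\MM_n(\widetilde m_n)=O_P(1/n)$. This is useful because the minimization problem is not convex.
\end{itemize}

\subsection{The Rate Under Supersmooth Noise}

When $\phi_{f_\epsilon}$ decays exponentially, only the choice of $T$ in \eqref{eq:master} changes.

\begin{assumption}{A4$'$}\label{A4s}
The noise has a density $f_\epsilon$, and there are $\alpha\in\RR$ and $\beta,\gamma,d_0>0$ such that $|\phi_{f_\epsilon}(t)|\ge d_0|t|^\alpha\exp(-|t|^\beta/\gamma)$ for all large $|t|$.
\end{assumption}

\begin{theo}\label{theo:super}
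Under Assumptions \ref{A0}, \ref{A1}, \ref{A4s} and \ref{A5}, both claims of Theorem~\ref{theo:main} hold, with the rate in the first claim replaced by $(\log n)^{-1/\beta}$.
\end{theo}

Theorem~2 of BDD gives the rate $(\log n)^{-1/(2\beta)}$. Under further conditions on the noise and the design, \citet{DM24} show that $(\log n)^{-1/\beta}$ is the minimax rate over a class that allows unbounded $m_0$. We make no claim of optimality for bounded $m_0$, where \citet{RW19} reach $\log\log n/\log n$ in the shuffled model with Gaussian noise.

\subsection{The Rate for Different Sample Sizes}

Suppose that there are $n_x$ covariates and $n_y$ responses. Define the contrast as before, with each average taken over its own sample, and let $\wh m_{n_x,n_y}$ be a minimizer. The following result contains the first part of Theorem~4 of BDD.

\begin{theo}\label{theo:unequal}
Theorems~\ref{theo:main} and~\ref{theo:super} hold for $\wh m_{n_x,n_y}$ as $n:=\min(n_x,n_y)\to\infty$.
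\end{theo}

\section{Conclusions and Open Questions}\label{sec:concl}

The rates of the minimum contrast estimator under ordinary smooth and supersmooth noise, and its stochastic boundedness, all follow from the single inequality \eqref{eq:master}. We leave two questions open.

\begin{enumerate}
\item For $\beta>1/2$, and under additional regularity and tail conditions, the optimal rate for deconvolution in the Wasserstein distance of order one is $n^{-1/(2\beta+1)}$ \citep{DFM15}. We do not know whether the minimum contrast estimator attains this rate.

\item Inequality \eqref{eq:master} gives no rate if the characteristic function of the noise has a real zero, as it does for uniform noise. It would be useful to have a version of Proposition~\ref{prop:smooth} that allows such zeros.
\end{enumerate}

\appendix

\section{Proofs}

\subsection{Proofs of the Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
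For $w\in\RR$, let $I_w$ be the symmetric difference of $\{m\le w\}$ and $\{m_0\le w\}$. By monotonicity, both sets are initial segments of $[0,1]$, so one contains the other. Hence $I_w$ is an interval, possibly empty, and $|g_m(w)|$ is the proportion of the $X_i$ that lie in it. The true and the empirical mass of any interval differ by at most $2D_n$. With $P^X$ the law of $X$, this gives
\begin{equation}\label{eq:interval}
P^X(I_w)\le|g_m(w)|+2D_n .
\end{equation}
A point $x$ belongs to $I_w$ for every $w$ strictly between $m_0(x)$ and $m(x)$. Since $|m_0(x)|\le R-1$, the set of such $w$ in $[-R,R]$ has length at least $\min(|m(x)-m_0(x)|,1)$. By Fubini's theorem, $\ell(m)\le\int_{-R}^RP^X(I_w)\,dw$. Now insert \eqref{eq:interval}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $k$ be the probability density proportional to $(\sin(u/4)/u)^4$, and let $\kappa=\int|u|k(u)\,du<\infty$. Up to a constant factor, $k$ is the characteristic function of a sum of four independent uniform variables on $[-1/4,1/4]$. By Fourier inversion, $\phi_k$ therefore vanishes outside $[-1,1]$. Write $k_T(u)=Tk(Tu)$ and $g=g_m$, and note that $g$ is bounded with compact support. By the triangle and Cauchy--Schwarz inequalities,
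\begin{equation}\label{eq:split}
\int_{-R}^R|g(w)|\,dw\le\|g-k_T\star g\|_1+\sqrt{2R}\,\|k_T\star g\|_2 .
\end{equation}

The function $g$ is a sum of $2n$ steps of height $\pm1/n$, so $\|g-g(\cdot-u)\|_1\le2|u|$. Averaging against $k_T(u)\,du$ shows that the first term on the right of \eqref{eq:split} is at most $2\kappa/T$.

For the second term, we have $|\phi_{k_T}|\le\one_{[-T,T]}\le|\phi_{f_\epsilon}|/\lambda(T)$. Also, $f_\epsilon\star g=\HH_n^m-\HH_n^{m_0}$, because $f_\epsilon\star\one_{[c,\infty)}=\Phi_\epsilon(\cdot-c)$ for all $c$. Plancherel's identity and the triangle inequality then give
\[
\lambda(T)\,\|k_T\star g\|_2\le\|f_\epsilon\star g\|_2=\|\HH_n^m-\HH_n^{m_0}\|_2
\le\sqrt{\MM_n(m)}+\sqrt{\MM_n(m_0)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Fix $y$. By \eqref{eq:model}, each of $\HH_n(y)$ and $\HH_n^{m_0}(y)$ is an average of $n$ i.i.d.\ variables with values in $[0,1]$ and mean $H_0(y)$. Each therefore has variance at most $H_0(y)(1-H_0(y))/n$. Using $(u-v)^2\le2u^2+2v^2$ for the centered variables and integrating over $y$, we get
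\[
E\,\MM_n(m_0)\le\frac4n\int_\RR H_0(1-H_0)\,dy
\le\frac4n\Bigl(\int_{-\infty}^0H_0\,dy+\int_0^\infty(1-H_0)\,dy\Bigr)=\frac{4E|Y|}{n}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Theorems}\label{app:theos}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Assumptions \ref{A4} and \ref{A5}, $\lambda(T)\ge d_0T^{-\beta}$ for large $T$. For $T=n^{1/(2\beta+2)}$ we have $n^{-1/2}\le T^\beta n^{-1/2}=1/T$. So \eqref{eq:master} and Markov's inequality give
\begin{equation}\label{eq:lossrate}
\ell(\wh m_n)=O_P\bigl(n^{-1/(2\beta+2)}\bigr).
\end{equation}

\emph{Claim 1.} Let $S_n=R+|\wh m_n(a)|+|\wh m_n(b)|$, so that $S_n\ge1$ and $S_n=O_P(1)$. By monotonicity, $|\wh m_n-m_0|\le S_n$ on $[a,b]$. Hence $\int_{[a,b]}|\wh m_n-m_0|\,dF_0\le S_n\,\ell(\wh m_n)$, and \eqref{eq:lossrate} applies.

\emph{Claim 2.} Let $0<F_0(x)<1$. If $\wh m_n(x)>R$, then $\wh m_n-m_0>1$ on $[x,1]$, so $\ell(\wh m_n)\ge1-F_0(x)$. If $\wh m_n(x)<-R$, then $m_0-\wh m_n>1$ on $[0,x]$, so $\ell(\wh m_n)\ge F_0(x)$. By \eqref{eq:lossrate}, $P(|\wh m_n(x)|>R)\to0$. Apply this to $x=a$ and $x=b$.
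\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:super}]
Take $T=(\frac\gamma4\log n)^{1/\beta}$. For large $n$, Assumptions \ref{A4s} and \ref{A5} give $\lambda(T)\ge d_0T^\alpha n^{-1/4}$. The first and last terms of \eqref{eq:master} are then $o(1/T)$, so $\ell(\wh m_n)=O_P((\log n)^{-1/\beta})$. The two claims follow from this as they did from \eqref{eq:lossrate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:unequal}]
Propositions~\ref{prop:levels} and~\ref{prop:smooth} and their proofs are unchanged when $g_m$ and $D_{n_x}$ are computed from the $n_x$ covariates. The proof of Proposition~\ref{prop:var} gives the bound $2E|Y|(1/n_x+1/n_y)\le4E|Y|/n$. Since also $ED_{n_x}\le\sqrt{\pi/(2n)}$, inequality \eqref{eq:master} holds for $\wh m_{n_x,n_y}$, and the two preceding proofs apply.
\end{proof}

\subsection{A Variant Without the DKW Inequality}\label{app:union}

This subsection justifies the second comment in Section~\ref{sec:ordinary} and is not used elsewhere. Assume, as BDD do, that $F_0$ is continuous. For $n\ge3$, partition $[0,1]$ into $N=\lfloor n/\log n\rfloor$ intervals of $P^X$-mass $1/N$, called cells. The probability that some cell contains no $X_i$ is at most $Ne^{-n/N}\le1/\log n$. Outside this event, an interval holding $j$ of the $X_i$ contains at most $j$ cells and meets at most two more. Thus \eqref{eq:interval} may be replaced by $P^X(I_w)\le(n|g_m(w)|+2)/N$, and with probability tending to one,
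\[
\ell(m)\le\frac nN\int_{-R}^R|g_m(w)|\,dw+\frac{4R}{N}\qquad\text{for all }m\in\mathcal M.
\]
Under the assumptions of Theorem~\ref{theo:main}, Propositions~\ref{prop:smooth} and~\ref{prop:var} with $T=n^{1/(2\beta+2)}$ now give $\ell(\wh m_n)=O_P(n^{-1/(2\beta+2)}\log n)$. As $\beta>0$, this is $o_P(n^{-1/(4\beta+2)})$. The two claims of BDD follow as they did from \eqref{eq:lossrate}.

\end{document}
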